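# EXPONENTIAL LOWER BOUNDS FOR RESIDUAL-DESCENT AND POSITIVE ALGORITHMS FOR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper establishes exponential lower bounds for methods that solve a complementarity problem by reducing the residual of an equivalent system of equations. A linear program and a strictly convex quadratic program with small integer matrices are constructed. Their optimality conditions, of order $n$, have residual 1 at the origin. Every polygonal path from the origin to a point of residual $1/4$ either has $2^{\Omega(n)}$ segments or passes through points of exponentially large residual. Consequently, the usual damped semismooth, Gauss–Newton, smoothing, and noninterior path-following methods need exponentially many iterations when the starting vector and the smoothing parameter are of moderate size. Related problems give exponential bounds for positive algorithms with a fraction-to-the-boundary rule and bounded residuals, from a specified start, and for the monotonically damped min and Fischer–Burmeister Newton methods, from every nonnegative multiple of the vector of ones. Finally, on certain P-matrix problems of handicap $\kappa$ and order $O(\log\kappa)$, feasible interior-point methods whose gap never grows by more than a constant factor need $\Omega(\sqrt\kappa/\log\kappa)$ steps from a point on the central path. This matches the best known upper bound up to logarithmic factors.

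**Key words.** complementarity problems, nonsmooth equations, interior-point methods, iteration complexity

**AMS subject classifications.** 90C33, 90C60, 90C51, 49M15

**1. Introduction.** The worst-case study of complementarity algorithms began with pivoting. Following the example of Klee and Minty [15] for the simplex method, Murty [20] and Fathi [10] showed that complementary pivot methods can take exponentially many steps, even when the matrix is symmetric positive definite.

Two families of Newton-type methods were developed later. Interior-point methods solve the monotone linear complementarity problem (LCP) in polynomial time [17]. Equation-based methods rewrite the problem as a nonsmooth or smoothed system and use the norm of its residual as a merit function. They include the damped Newton and NE/SQP methods [22], [23], the semismooth methods built on the Fischer–Burmeister function [7], [12], and the smoothing and noninterior path-following methods [4], [6], [24].

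Monteiro, Pang, and Wang [19] joined the two families in their *positive algorithm*, which keeps its iterates positive while reducing a logarithmic merit function built from the residual. Their purpose was to extend interior-point methods to nonmonotone problems. They proved that accumulation points are solutions when the function is $s$-regular, a condition satisfied by every LCP with a P-matrix. Their work raises two questions. Can a method governed by the residual retain the polynomial complexity of interior-point methods on monotone problems? And can interior-point methods retain it once monotonicity is dropped?

For noninterior methods, the bounds in [5] and [13] depend polynomially on condition numbers or on the reciprocal of the accuracy; the polynomial method of [26] uses smoothing within an interior-point scheme. On the negative side, the undamped Newton method for the min function can cycle [3], and its analogue for Markov decision processes can take exponentially many steps [11]. For the globalization of Harker and Pang, Dussault, Frappier, and Gilbert [8] proved a lower bound of $n$ iterations. We know of no superpolynomial lower bound for the damped methods on monotone problems.

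For P-matrices, the bounds for interior-point methods involve the handicap $\kappa$ [17], which can be exponential in the input size [16]. Ma, Végh, and Vladu [18] recently reduced the dependence from $\kappa$ to $\sqrt\kappa$ and raised the possibility of a logarithmic dependence.

The objective of this paper is to answer both questions in the negative for broad classes of methods. The main result, Theorem 4.1, concerns the level sets of the residual for a linear program and a strictly convex quadratic program. Within these sets, no short polygonal path leads from the neighborhood of the origin to an approximate solution. We obtain the following bounds.

- A method that starts at a small vector and keeps both the residual and its linearization below a threshold $2^{\Theta(n)}$ needs $2^{\Omega(n)}$ iterations, however its steps are computed (Theorem 5.1).
- On a related problem, from a specified start, the condition on the linearization can be replaced by a fraction-to-the-boundary rule. This covers the algorithm of [19] with a sufficiently large initial penalty parameter (Theorem 5.2 and Corollary 5.3).
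- For the min and Fischer–Burmeister Newton methods with a monotone line search, large starting vectors do not help (Theorem 5.4).
- For feasible interior-point methods that do not let the gap grow, the exponent $1/2$ of [18] cannot be lowered (Theorem 6.1).

The constructions use the matrices of Murty and Fathi and the familiar doubling of parametric solution paths [10], [20], [21]. Counting the segments of a polygonal path is the method of [1], [2] for central paths of linear programs, where exponential counts require data of exponential length. Closest in spirit is Jarre's proof [14] that descent paths of Nesterov's nonconvex Chebyshev–Rosenbrock function need exponentially many segments. Here such a valley is shown to occur in the standard merit functions of *convex* problems, and Newton-type steps are shown to be unable to jump across it.

**2. Preliminaries.** Let $f(x)=Mx+q$, where $M$ is an $n\times n$ matrix. The LCP asks for a vector $x$ with

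$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$

Its solutions are the zeros of $H(x)=\min(x,f(x))$. A norm without a subscript is the maximum norm, or the matrix norm induced by it. The vector of ones is $e$. We write

$$\mathcal L(\eta)=\{x\in\mathbb R^n:\|H(x)\|\le\eta\}.$$

A *$(p,d)$-path* is a continuous curve made of $p$ arcs, each parametrized by polynomials of degree at most $d$. Joining the iterates of $p$ steps of an algorithm gives a $(p,1)$-path. Larger values of $d$ allow for curvilinear searches. All our bounds come from the following count.

**Lemma 2.1.** *Let $t$ and $\ell$ be affine functions on $\mathbb R^n$, and let $t_1<\dots<t_N$. Suppose that a $(p,d)$-path meets both $\{t\le t_1\}$ and $\{t\ge t_N\}$, and that $(-1)^{i+1}\ell>0$ at each of its points with $t=t_i$. Then $pd\ge N-1$.*

*Proof.* After truncating and possibly reversing the path, we may assume that it starts in $\{t\le t_1\}$. Its first visits to the hyperplanes $t=t_i$ occur in order, and $\ell$ alternates in sign at these visits. For each $i<N$, take the first zero of $\ell$ after the $i$th visit. These $N-1$ zeros are distinct, and each lies on an arc on which $\ell$ does not vanish identically. Such an arc carries at most $d$ zeros. $\square$

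A line search tests only the endpoint of a step, so it might appear able to jump from one part of a level set to another. We next show that this cannot happen when the step is also acceptable to the linear model.

Let $\gamma\ge1$. Call $\phi:\mathbb R^3\to\mathbb R$ *$\gamma$-admissible* if it is concave and

$$|\min(a,b)|\le\gamma\,(|\phi(a,b,\mu)|+|\mu|).$$

The standard choices are

$$\min(a,b),\qquad a+b-\sqrt{a^2+b^2+2\mu^2},\qquad a+b-\sqrt{(a-b)^2+4\mu^2}.\tag{1}$$

For $\mu=0$ the second is the Fischer–Burmeister function $\phi_{FB}$, which satisfies [25]

$$(2-\sqrt2)\,|\min(a,b)|\le|\phi_{FB}(a,b)|\le(2+\sqrt2)\,|\min(a,b)|.\tag{2}$$

Hence the functions (1) are 3-admissible, and each is at most $4(|\min(a,b)|+|\mu|)$ in absolute value. If $a$ and $b$ are multiplied by factors of at least $1/\lambda$, where $\lambda\ge1$, the resulting functions are $3\lambda$-admissible.

Given admissible functions $\phi_1,\dots,\phi_n$ and a triple $\omega=(x,y,\mu)$, put

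$$\Phi(\omega)=\big(\mu,\ y-f(x),\ \phi_1(x_1,y_1,\mu),\dots,\phi_n(x_n,y_n,\mu)\big).$$

Methods without slack variables have $y=f(x)$, and methods without smoothing have $\mu=0$. A *Jacobian* of $\Phi$ at $\omega$ is any matrix whose rows are supergradients at $\omega$ of the components of $\Phi$. This includes all elements of Clarke's generalized Jacobian.

**Definition.** A step from $x$ to $x'$ is *$\gamma$-controlled* if there are $\gamma$-admissible functions $\phi_i$, triples $\omega=(x,y,\mu)$ and $\omega'=(x',y',\mu')$, and a Jacobian $V$ at $\omega$ such that

$$\|\Phi(\omega)\|\le\gamma,\qquad\|\Phi(\omega')\|\le\gamma,\qquad\|\Phi(\omega)+V(\omega'-\omega)\|\le\gamma.\tag{3}$$

The functions, their scaling, and the smoothing parameters may be chosen anew at every step.

**Proposition 2.2.** *If the step from $x$ to $x'$ is $\gamma$-controlled, then the segment $[x,x']$ lies in $\mathcal L(3\gamma^2)$.*

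*Proof.* Every component of $\Phi$ is concave. Thus, for $0\le\alpha\le1$,

$$(1-\alpha)\Phi(\omega)+\alpha\Phi(\omega')\ \le\ \Phi(\omega+\alpha(\omega'-\omega))\ \le\ (1-\alpha)\Phi(\omega)+\alpha\,[\Phi(\omega)+V(\omega'-\omega)].\tag{4}$$

By (3), $\|\Phi\|\le\gamma$ on the whole segment. There we have $|\min(x_i,y_i)|\le2\gamma^2$ and $|y_i-f_i(x)|\le\gamma$ for all $i$. $\square$

The upper estimate in (4) is the property of the min function that underlies the descent argument in [19, Prop. 2.1].

**3. Two parametric problems.** Let $L$ be the $m\times m$ lower triangular matrix with ones on the diagonal and twos below it. Its inverse has the entries $(-1)^{i+j}L_{ij}$, and $L^{-1}e=(1,-1,1,\dots)^T$. For $h>0$ define $a,b\in\mathbb R^m$ by

$$a_j=2^{m-j}h,\qquad b_j=4^{m-j}h.$$

The next two lemmas give affine functions that oscillate along all approximate solutions of an LCP with a parameter $t$.

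**Lemma 3.1.** *Let $v=Lu+a-te$ and $\ell=t-2e^Tu-h/2$. If $t=ih$ for an integer $0\le i\le2^m$, and $\|\min(u,v)\|_1<h/4$, then $(-1)^{i+1}\ell>0$.*

*Proof.* Put $r=\min(u,v)$, $s_0=t$, and $s_j=s_{j-1}-2u_j$. Then $v_j=u_j+a_j-s_{j-1}$, so that $u_j=\max(s_{j-1}-a_j,0)+r_j$. It follows that

$$s_j=T_j(s_{j-1})-2r_j,\qquad\text{where } T_j(s)=\min(s,\,2a_j-s).$$

Each $T_j$ is nonexpansive, and therefore

$$|s_m-T_m\circ\dots\circ T_1(t)|\le2\|r\|_1<h/2.$$

The map $T_j$ sends an integer multiple of $h$ in $[0,2a_j]$ to a multiple of the same parity in $[0,a_j]$. Since $a_j=2a_{j+1}$ and $a_m=h$, the composition sends $ih$ to $0$ for even $i$ and to $h$ for odd $i$. As $\ell=s_m-h/2$, the lemma follows. $\square$

**Lemma 3.2.** *Let $v=LL^Tu+b-te$, $\ell=u_m-v_m$, and $N=2^{m-1}$. There are numbers $2h\le t_1<\dots<t_N=2b_1$ such that $(-1)^{i+1}\ell>0$ whenever $t=t_i$ and $\|\min(u,v)\|\le h/(70m^7)$.*

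*Proof.* The matrix $F=LL^T$ is positive definite, so $\min(u,v)=0$ has a unique solution $u(t)$ for each $t$. Put $\sigma(t)=e^Tu(t)$. For two values of the parameter, complementarity gives $\Delta u^TF\Delta u\le\Delta t\,\Delta\sigma$. Hence $\sigma$ is nondecreasing.

We first construct, by induction on $m$, numbers $0=t_0<t_1<\dots<t_N=2b_1$ with $t_1\ge2h$ at which the exact solutions satisfy

$$\ell=(-1)^{i+1}h,\qquad\sigma(t_i)\le t_i/2.\tag{5}$$

For $m=1$ take $t_0=0$ and $t_1=2h$, with solutions $0$ and $h$.

For $m>1$ write $u=(u_1,u')$, and let primes denote the objects of order $m-1$. With $\sigma'=e^Tu'$, the equations for $v$ read

$$v_1=u_1+2\sigma'+b_1-t,\qquad v'=F'u'+b'-(t-2u_1-4\sigma')e.$$

Let $t'$ be one of the numbers $t'_0,\dots,t'_{N/2}$, and let $u'$ be the corresponding solution. Since $t'\le b_1/2$ and $\sigma'\le t'/2$, the number $\beta=b_1-t'-2\sigma'$ is nonnegative. Substitution shows that

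$$u(t'+4\sigma')=(0,u'),\qquad u(2b_1-t')=(\beta,u').$$

Indeed, $v_1=\beta$ in the first case, $v_1=0$ in the second, and $t-2u_1-4\sigma'=t'$ in both. Both solutions have the same value of $\ell$ as $u'$, and both satisfy $e^Tu\le t/2$.

Use the first formula for $t'_0,\dots,t'_{N/2}$. This gives increasing parameters, none exceeding $3b_1/2$. Then use the second formula for $t'_{N/2-1},\dots,t'_0$. This gives increasing parameters that exceed $3b_1/2$ and end at $2b_1$. The combined list satisfies (5), and $t_1\ge t'_1\ge2h$.

Now fix $t=t_i$, let $u$ be arbitrary, and put $r=\min(u,v)$. The vectors $u-r$ and $v-r$ are nonnegative and complementary. With $\Delta=u-r-u(t)$, comparison with the exact solution gives

$$\Delta^T\big(F\Delta+(F-I)r\big)\le0.$$

Since $\|L\|_2$ and $\|L^{-1}\|_2$ are at most $2m$, both $\|F^{-1}\|_2$ and $\|F-I\|_2$ are at most $4m^2$. Hence $\|u-u(t)\|_2\le17m^4\|r\|_2$. The values of $\ell$ at $u$ and at $u(t)$ differ by at most

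$$\|(I-F)(u-u(t))\|_2\le68m^6\sqrt m\,\|r\|<h.$$

The conclusion follows from (5). $\square$

**4. The hard problems.** We now make $t$ a variable and attach it to a chain of variables with ratio 2. A violation of size 1 at one end of the chain then forces $t$ through its whole range.

Fix integers $m\ge2$ and $\eta\ge1$. Let $h=70m^7\eta$, and let $\nu$ be the least integer with

$$2^{\nu-2}\ge(m+1)4^mh.\tag{6}$$

**Problem I** is the LCP formed by the primal-dual optimality conditions of the following linear program in $u\in\mathbb R^m_+$ and $z\in\mathbb R^\nu_+$:

$$\text{minimize } b^Tu\quad\text{subject to}\quad Lu+a-z_\nu e\ge0,\quad z_1-1\ge0,\quad z_{i+1}-2z_i\ge0\ \ (1\le i<\nu).$$

This program is feasible and bounded below, so the LCP is solvable. Its order is $n=2(m+\nu)$, and its matrix is skew-symmetric with entries in $\{0,\pm1,\pm2\}$.

**Problem II** is the LCP with $x=(u,z)$ and $f=\nabla Q$, where

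$$Q(u,z)=\tfrac12\|L^Tu-z_\nu L^{-1}e\|_2^2+\tfrac12z_\nu^2+\tfrac12\sum_{i<\nu}(z_i-2z_{i+1})^2+b^Tu-z_1.$$

Its order is $n=m+\nu$. The $n$ linear forms that are squared make up an integer matrix of determinant $\pm1$. Thus $M$ is an integer symmetric positive definite matrix of determinant 1, and $f$ is $s$-regular by [19, §5]. The entries of $M$ are at most $4m$ in absolute value, and $\|M\|\le5m^2$.

In both problems $n=O(m+\log\eta)$, and the entries of $q$ are integers with $O(n)$ bits. The only negative entry of $q$ is $-1$, so $\|H(0)\|=1$.

**THEOREM 4.1.** *In either Problem I or Problem II, let a $(p,d)$-path lie in $\mathcal L(\eta)$, start at a vector of norm at most $\eta$, and end in $\mathcal L(1/4)$. Then*

$$pd\ge2^{m-1}-1.$$

*Proof.* We apply Lemma 2.1 with $t=z_\nu$. At the start of the path, $t\le\eta\le h$. Note that $x\ge-\delta e$ and $f(x)\ge-\delta e$ on $\mathcal L(\delta)$.

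Consider Problem I. Let $v=Lu+a-te$, let $\pi$ be the multiplier of the constraint $v\ge0$, and let $\bar b=b-L^T\pi$. The components of $H$ include $\min(u,\bar b)$ and $\min(\pi,v)$. On $\mathcal L(\eta)$, the inequalities $\pi\ge-\eta e$ and $\bar b\ge-\eta e$ give $\pi_j\le b_j+2m\eta$. Since $\sum_{l>j}b_l\le b_j/3$, we obtain

$$\pi_j+\bar b_j=b_j-2\sum_{l>j}\pi_l\ \ge\ b_j/3-4m^2\eta\ >\ 2\eta.$$

If $\pi_j>\eta$, then $|v_j|\le\eta$. Otherwise $\bar b_j>\eta$, and then $|u_j|\le\eta$. As both $u_j$ and $v_j$ are at least $-\eta$, it follows that

$$\|\min(u,v)\|_1\le m\eta<h/4.$$

Thus Lemma 3.1 applies along the path. At the endpoint, $z_1\ge3/4$ and $z_{i+1}-\frac14\ge2(z_i-\frac14)$. Hence $t\ge2^{\nu-2}\ge2^mh$ there. Lemma 2.1, with $t_i=ih$ for $1\le i\le2^m$, yields $pd\ge2^m-1$.

Consider next Problem II. Here $\nabla_uQ=LL^Tu+b-te$, so Lemma 3.2 applies along the path. Differentiating $Q$ in the direction $u=0$, $z_i=2^{\nu-i}$ gives the identity

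$$\sum_{i=1}^\nu2^{\nu-i}\frac{\partial Q}{\partial z_i}=(m+1)t-e^Tu-2^{\nu-1}.$$

At the endpoint, the left side is at least $-2^{\nu-2}$, and $e^Tu\ge-m/4$. Therefore $(m+1)t\ge2^{\nu-2}-m/4$, and (6) gives $t\ge2b_1=t_N$. Lemma 2.1 yields $pd\ge2^{m-1}-1$. $\square$

**5. Complexity analysis.** In this section $\eta=2^{O(m)}$. Thus $n=O(m)$, the problems have polynomial size, and the bound of Theorem 4.1 is $2^{\Omega(n)}$.

**Equation-based methods.** The first result is immediate from Proposition 2.2 and Theorem 4.1.

**THEOREM 5.1.** *Consider Problem I or II with $\eta=3\cdot4^m$. Suppose that $\|x^0\|\le2^m$, that all steps of the sequence $x^0,\dots,x^p$ are $2^m$-controlled, and that $\|H(x^p)\|\le1/4$. Then $p\ge2^{m-1}-1$.*

To see what this covers, take any of the functions (1). Let $\|x^0\|$ and $\mu_0$ be bounded by a polynomial in $n$, and let $y^0=f(x^0)$. The usual choices $x^0=0$ and $x^0=e$ qualify. Then $\|\Phi(\omega^0)\|_2$ is polynomially bounded. Suppose that the iterates $\omega^{k+1}=\omega^k+\alpha_kd^k$ satisfy

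$$0<\alpha_k\le1,\qquad\|\Phi(\omega^k)+V_kd^k\|_2\le\|\Phi(\omega^k)\|_2,\qquad\|\Phi(\omega^{k+1})\|_2\le\|\Phi(\omega^0)\|_2,\tag{7}$$

where $V_k$ is a Jacobian at $\omega^k$. For large $m$, every step is then $2^m$-controlled.

The middle condition in (7) holds for exact and inexact Newton directions. It also holds for Gauss–Newton, Levenberg–Marquardt, and trust-region directions, including those that preserve $x\ge0$ as in NE/SQP, because $d=0$ is feasible in their subproblems. The last condition holds for monotone line searches, and for nonmonotone ones whose reference value is a maximum or an average of earlier values.

Any of the upper bounds in (7) may be multiplied by a polynomial in $n$. This admits the gradient steps $d=-V^T\Phi$ used as a safeguard in [7], since $\|V\|_2$ is polynomially bounded. It also admits the perturbed Newton equations of smoothing methods [24]. Noninterior path-following methods [4] are covered as well. They take damped Newton steps, decrease $\mu$, and keep the smoothed residual below $\beta\mu$, and the start $x^0=0$, $\mu_0=1$ lies in such a neighborhood with $\beta=O(\sqrt n)$.

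**Positive algorithms.** The algorithm of [19] begins its line search at a fixed fraction of the distance to the boundary, so its steps need not be acceptable to the linear model. The next result makes no assumption about the directions.

Take Problem II with $\eta=8^m$. For $\tilde x=(x,w)\in\mathbb R^{2n}$ define

$$\tilde f(x,w)=(f(x)-My,\ y),\qquad\text{where } y=w-f(x).\tag{8}$$

This is the gradient of $Q(x)+\frac12\|w-f(x)\|_2^2$. Its matrix is symmetric positive definite, with integer entries of size $O(m^3)$. Let $\tilde H(\tilde x)=\min(\tilde x,\tilde f(\tilde x))$, and let

$$\tilde x^0=(e,\ e+\max(q,0)).$$

At this point $\|y\|\le2+5m^2$, and the first block of $\tilde f$ equals $w-(I+M)y$. Hence $\|\tilde H(\tilde x^0)\|=O(m^4)$.

**THEOREM 5.2.** *Let $m$ be sufficiently large. Suppose that the vectors $\tilde x^0,\dots,\tilde x^p$, starting from the point above, satisfy*

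$$\tilde x^{k+1}\ge2^{-m}\tilde x^k\quad(k<p),\qquad\|\tilde H(\tilde x^k)\|\le2^m\quad(k\le p).$$

*If $\|\tilde H(\tilde x^p)\|\le m^{-6}$, then $p\ge2^{m-1}-1$.*

*Proof.* Put $C=31m^4\sqrt n$. We claim that for every $\delta>0$,

$$\|\tilde H(x,w)\|\le\delta\quad\Longrightarrow\quad\|w-f(x)\|\le C\delta\ \text{ and }\ \|H(x)\|\le C\delta.\tag{9}$$

Let $P=\{i:y_i>\delta\}$. For $i\notin P$ we have $|y_i|\le\delta$, and for $i\in P$ we have $w_i\le\delta$. From $w-(I+M)y\ge-\delta e$ it follows that

$$(I+M)_{PP}\,y_P\le(2+\|M\|)\delta e\le6m^2\delta e.$$

Multiply by $y_P^T\ge0$ and use the positive definiteness of $M$. This gives $\|y\|\le6m^2\sqrt n\,\delta$. By (8), $\|H(x)\|\le\delta+\|My\|\le C\delta$, which proves (9).

Put $\gamma=2^m$, and consider a step from $(x,w)$ to $(x',w')$. All iterates are positive, and $f\ge-C\gamma e$ on $[x,x']$ by (9). Fix an index $i$. If $x'_i\le C\gamma$, then $x_i\le C\gamma^2$. Otherwise $f_i(x')\le C\gamma$, and we obtain in turn

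$$w'_i\le2C\gamma,\qquad w_i\le2C\gamma^2,\qquad f_i(x)\le3C\gamma^2.$$

In either case one of the affine functions $x_i$, $f_i$ is at most $3C\gamma^2$ at both ends of the step. Hence $[x,x']\subset\mathcal L(3C\gamma^2)$.

For large $m$ we have $3C\gamma^2\le\eta$ and $Cm^{-6}\le1/4$. Theorem 4.1 therefore applies to the polygonal path through $x^0=e,\dots,x^p$. $\square$

Recall that the algorithm of [19], applied to (8), uses the merit function

$$\psi_c=c\log\theta+B,\qquad B=\zeta\log(\theta+e^T\tilde x)-\sum_i\log\tilde x_i,$$

where $\theta=\|\tilde H\|_2^2$ (a factor $1/2$ would be immaterial). An iteration either doubles $c$ without moving, or decreases $\psi_c$ by a step with $\tilde x^{k+1}\ge(1-\alpha)\tilde x^k$. Here $\alpha\in(0,1)$ is a constant.

**Corollary 5.3.** *Fix $\alpha$, and let $m$ be sufficiently large. Apply the positive algorithm of [19] to (8), starting from $\tilde x^0$, with $\zeta=2n+1$ and $c_0\ge B(\tilde x^0)$; the latter number is $O(m^2)$. Then at least $2^{m-1}-1$ iterations are needed to reach $\|\tilde H\|\le m^{-6}$.*

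*Proof.* The arithmetic-geometric mean inequality gives $B\ge2n\log(2n)+\log\theta$. For large $m$, this is positive at every iterate with $\|\tilde H\|>m^{-6}$. Until the tolerance is met, neither kind of iteration increases $\log\theta+B/c$. Hence $\log\theta(\tilde x^k)\le\log\theta(\tilde x^0)+1$ at those iterates, and Theorem 5.2 applies. $\square$

**Starting vectors of arbitrary size.** Polynomial bounds for infeasible interior-point methods require a large starting vector, typically $\rho e$ with $\rho$ depending on the data. This device does not rescue the damped Newton method.

Take Problem II with $\eta=2^{10m}$, and put

$$R=2^m,\qquad K=2^{8m},\qquad K'=K^2(1+e^TM^{-1}e).$$

For $\hat x=(x,s)\in\mathbb R^{n+1}$ define

$$\hat f(x,s)=\big(f(x)+Kse,\ \ Ke^Tx+K'(1+s)\big).\tag{10}$$

The data are integers of polynomial length. The matrix is symmetric, and it is positive definite because the Schur complement of $M$ equals $K^2$. Let $\hat H(\hat x)=\min(\hat x,\hat f(\hat x))$ and $\hat\Phi_i(\hat x)=\phi(\hat x_i,\hat f_i(\hat x))$, where $\phi$ is the min function or $\phi_{FB}$.

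**THEOREM 5.4.** *Let $m$ be sufficiently large, and let $s^0\ge2^{-m}\|\hat x^0\|$. Suppose that $\hat x^{k+1}=\hat x^k+\alpha_kd^k$, where*

$$\hat\Phi(\hat x^k)+V_kd^k=0,\qquad0<\alpha_k\le1,\qquad\|\hat\Phi(\hat x^{k+1})\|_2\le\|\hat\Phi(\hat x^k)\|_2,$$

*and $V_k$ is a Jacobian of $\hat\Phi$ at $\hat x^k$. If $\|\hat H(\hat x^p)\|\le2^{-9m}$, then $p\ge2^{m-1}-1$.*

The condition on the start holds for $\rho e$ for every $\rho\ge0$. It also holds on all but a fraction $2^{-m}$ of every cube $[0,\rho]^{n+1}$.

*Proof.* We show that the iterates are first drawn to a neighborhood of the origin. Let

$$U=\{\hat x:\ s\ge1,\ \|\hat x\|\le3Rs\}.$$

On $U$ we have $\hat f_i\ge Ks/2$ for $i\le n$, and $\hat f_{n+1}\ge K's/2$. In particular, $\|\hat H\|\ge1$ on $U$.

At a point $(a,b)$ with $b>0$ and $|a|\le b/2$, either choice of $\phi$ is differentiable, with $\partial_a\phi\ge1/2$ and $0\le\partial_b\phi\le a^2/(2b^2)$. Moreover, $\phi=a\,\partial_a\phi+b\,\partial_b\phi$ by homogeneity. Hence, for $\hat x\in U$, the Newton point $\bar x=\hat x+d$ satisfies $\bar x_i=-\epsilon_i\hat f_i(\bar x)$, where

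$$0\le\epsilon_i\le(6R/K)^2\quad(i\le n),\qquad0\le\epsilon_{n+1}\le(2/K')^2.$$

Consequently,

$$|\bar x_i|\le\frac{36R^2}{K^2}\big(\|q\|+2K\|\bar x\|\big)\quad(i\le n),\qquad|\bar x_{n+1}|\le\frac4{K'}\big(1+2\|\bar x\|\big).$$

Since $\|q\|=O(m^72^{12m})$ and $R^2/K^2=2^{-14m}$, for large $m$ these inequalities imply

$$\|\bar x\|\le1,\qquad|\bar x_{n+1}|\le1/K.\tag{11}$$

Let $\lambda_k=\prod_{l<k}(1-\alpha_l)$. The vector $\hat x^k-\lambda_k\hat x^0$ is a convex combination of $0$ and the earlier Newton points. If all earlier iterates lie in $U$, this vector satisfies the bounds (11). If in addition $\lambda_ks^0\ge2$, then

$$s^k\ge\lambda_ks^0/2\ge1,\qquad\|\hat x^k\|\le R\lambda_ks^0+1\le3Rs^k,$$

so that $\hat x^k\in U$. By induction, the iterates stay in $U$ as long as $\lambda_ks^0\ge2$.

Since $\hat x^p\notin U$, there is a first index $j\le p$ with $\lambda_js^0<2$. For this index, $\|\hat x^j\|\le3R$ and $s^j\ge-1/K$. By (10), $\hat f_i(\hat x^j)\ge-2-15m^2R$ for $i\le n$, and $\hat f_{n+1}(\hat x^j)\ge0$. Thus $\|\hat H(\hat x^j)\|\le16m^2R$.

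The merit function does not increase afterwards, and the linearized residual of step $k$ is $(1-\alpha_k)\hat\Phi(\hat x^k)$. By (2) and (4), the polygonal path through $\hat x^j,\dots,\hat x^p$ satisfies

$$\|\hat H\|\le128\,m^2R\sqrt{n+1}.\tag{12}$$

Finally, $\|\hat H(x,s)\|\le\delta$ implies $|s|\le\delta$. Indeed, $s\ge-\delta$, while $s>\delta$ would give $\hat f_{n+1}>(K'-nK)\delta\ge\delta$ and hence $\hat H_{n+1}>\delta$. It follows that

$$\|H(x)\|\le(K+1)\|\hat H(x,s)\|.$$

By (12), for large $m$ the path through $x^j,\dots,x^p$ lies in $\mathcal L(\eta)$. It starts at a vector of norm at most $3R\le\eta$ and ends in $\mathcal L(1/4)$. Theorem 4.1 completes the proof. $\square$

**6. Interior-point methods without monotonicity.** Interior-point methods control the gap $x^Tf(x)$ instead of the residual. On monotone problems this yields polynomial bounds. On P-matrix problems, the level sets of the gap can wind in the same way as those of the residual.

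Recall that the *handicap* of $M$ is the least $\kappa\ge0$ such that

$$x^TMx+4\kappa\sum_i\max\big(x_i(Mx)_i,\,0\big)\ge0\qquad\text{for all }x.$$

A vector is *feasible* if $x\ge0$ and $f(x)\ge0$.

Fix integers $m,\Lambda\ge1$, and put $n=m+1$, $h=5n\Lambda$, and $g=2^mh$. With $L$ and $a$ as in §3 and $x=(s,u)$, define

$$f(s,u)=(s,\ Lu+a-gse).\tag{13}$$

The matrix of (13) is unit lower triangular and is therefore a P-matrix. Let $x^0$ be the point of the central path at which $x_if_i(x)=1$ for all $i$. Its gap is $n$, and $s^0=1$.

**THEOREM 6.1.** *The matrix of (13) has handicap $\kappa=g^2/16-1/4$. Suppose that a $(p,d)$-path of feasible vectors leads from $x^0$ to a point with gap at most $1/4$, and that the gap along it never exceeds $\Lambda^2n$. Then*

$$pd\ \ge\ 2^{m-1}\ \ge\ \frac{2\sqrt\kappa}{5n\Lambda}.$$

*Proof.* Since $L+L^T=2ee^T$, we have

$$x^TMx=s^2-gs\,e^Tu+(e^Tu)^2\ge(1-g^2/4)s^2.$$

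The first of the products $x_i(Mx)_i$ is $s^2$, so $4\kappa\le g^2/4-1$. For $s=1$ and $u=(g/2,0,\dots,0)$, the only nonzero products are $1$ and $-g^2/4$. Hence equality holds.

Let $t=gs$ and $v=Lu+a-te$. Along the path, $u$ and $v$ are nonnegative, and

$$\|\min(u,v)\|_1\le\sum_j\sqrt{u_jv_j}\le\sqrt{m\Lambda^2n}<h/4.$$

Thus Lemma 3.1 applies. At the start $t=2^mh$. At the end $s^2\le1/4$, so that $t\le2^{m-1}h$. Apply Lemma 2.1 to the values $ih$ with $2^{m-1}\le i\le2^m$, changing the sign of $\ell$ if necessary. This gives $pd\ge2^{m-1}$. The second inequality follows from $\sqrt\kappa\le g/4$. $\square$

The hypothesis on the gap need only be checked at the iterates if the directional derivative of the gap is nonpositive at the start of each step. This is so for the usual primal-dual directions. Indeed, a quadratic on $[0,1]$ with nonpositive derivative at $0$ attains its maximum at an endpoint.

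For fixed $\Lambda$ we have $n=\Theta(\log\kappa)$. Reducing the gap by the factor $4n$ then takes $\Omega(\sqrt\kappa/\log\kappa)$ steps. Ma, Végh, and Vladu [18] reduce the gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ iterations, so the two bounds agree up to a power of $\log\kappa$. For $\Lambda=2^m$ the entries of (13) still have $O(n)$ bits, and $2^{n-2}$ steps are needed even if the gap is allowed to grow by the factor $4^m$.

**7. Some concluding remarks.** We have shown that the residual of a complementarity problem can be an exponentially poor guide to its solution, even for linear programming and strictly convex quadratic programming. On Problems I and II with $\eta=2^{\Theta(m)}$, any method that goes from the origin to a solution in polynomially many straight steps must pass through points of exponentially large residual. A better choice of directions within the level set cannot remove this obstacle.

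These are bounds for classes of algorithms; the problems themselves are easy, and nothing is implied about the complexity of the P-matrix LCP. Theorem 5.1 does not cover smoothing methods started with a sufficiently large exponential value of $\mu$, methods that solve an LCP in each iteration, or methods whose line search uses an objective function. Theorem 6.1 concerns the gap in the given scaling. Multiplying the first row of (13) by $g^2/4$ makes that problem monotone, so the theorem does not limit the rescaling method of E.-Nagy and Végh [9]. It does show that a feasible method with polylogarithmic dependence on $\kappa$, moving along arcs of bounded degree, must sometimes let the original gap grow by a factor of nearly $\kappa$.
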